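# Which Latent Variables Are Forced? Linear Pure Measurement Models with Mixed Gaussian and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement model explains the dependence among measured variables by latent ones. When all noise is Gaussian, direct edges among the measured variables reproduce the same distribution, and faithfulness is usually invoked to reject that explanation. We ask which latent variables remain necessary when each noise term may or may not be Gaussian and rival models need not be faithful.

We study linear acyclic measurement models with finite variances and at least two pure children per latent variable. The true model is assumed to have generic parameters, a latent parent for each measured variable, at least three neighbours for each latent variable, and non-Gaussian upstream noise in each pseudo-pure pair. We determine all pure measurement models that generate its distribution. They are the submodels that pass an explicit acyclicity test, which yields a local necessary and sufficient condition for uniqueness.

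We also consider pure models with Gaussian latent variables and two indicators each, of which $k$ have non-Gaussian errors. The fewest hidden variables in any linear explanation is zero for $k=0$, equals the true number for $k=2$, and is NP-hard to compute for $k=1$.

## 1. Introduction

Many causal questions concern quantities, such as attitudes or abilities, that are seen only through indicators. A common strategy first groups the indicators into pure clusters and then studies the latent variables behind the clusters [1]. Whether these latent variables are needed at all, or the indicators simply influence one another, is a long-running dispute in psychometrics [2].

Methods for finding the clusters use either covariances and three pure children per latent variable [1], or non-Gaussian noise and two [3], [4]. Xie et al. [5] combined the two approaches. With two pure children and arbitrary noise, they obtain a set of candidate pure measurement models and sufficient conditions for identifying the true one. Li et al. [6] weakened the graphical requirements further. Constraint-based arguments of this kind compare faithful models. They leave open which latent variables the distribution itself makes unavoidable.

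Two extreme cases are understood. With Gaussian noise, no latent variable is unavoidable. With entirely non-Gaussian noise, an acyclic graph has no redundant latent variable if each has at least two children [7], [8]. For mixed noise, Hoyer et al. [9] characterized equivalence when all variables are observed. Chen et al. [10] characterized identifiability of the latent structure given the measurement model. To our knowledge, the necessity of the latent variables has not been characterized for mixed noise.

Our contributions are as follows.

1. For any linear acyclic model with generic parameters and finite-variance noise, we characterize when a marginal can be generated without hidden variables (Theorem 1).
2. Under Assumptions 1–3 below, we find all candidate pure measurement models, faithful or not (Theorem 2). We also find the latent variables common to all of them (Corollary 1).
3. We show that minimizing the number of hidden variables is NP-hard. This holds for pure true models, whether or not rivals must be acyclic or have pure children (Theorem 3).
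4. Under the same assumptions as in item 2, we list the candidates with polynomial delay from population quantities (Algorithm 1).

Hardness is known for two related problems: explaining a pattern of marginal independences with few latent variables [11], and minimum-rank factor analysis of a given matrix [12]. In our instances every latent variable has two pure children, and the answer is the same for all nonzero coefficients.

All proofs are in the Appendix.

## 2. Notation and Problem Definition

Let $G$ be a directed acyclic graph (DAG) on $\mathbf V=\mathbf X\cup\mathbf L$, with $\mathbf X$ measured and $\mathbf L$ latent. A *linear model* on $G$ is

$$v=\sum_{p\in \mathrm{Pa}(v)}b_{vp}\,p+\varepsilon_v,\qquad v\in\mathbf V. \tag{1}$$

The coefficients $b_{vp}$ are nonzero. The noise terms are independent and centred, with variances $\sigma_v^2\in(0,\infty)$. Let $\mathbf N$ be the set of vertices whose noise is non-Gaussian.

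The *mixing matrix* $(I-B)^{-1}$ has columns $a_s$, and $\Sigma$ is the covariance matrix of $\mathbf V$. Their restrictions to a set $O$ are $a_s^O$ and $\Sigma_O$. We write $\mathrm{Fa}(s)=\{s\}\cup\mathrm{Pa}(s)$, and $\mathrm{De}(s)$ for the descendants of $s$, including $s$. The *moral graph* joins any two vertices that lie in a common set $\mathrm{Fa}(s)$.

A *pure child* is a measured variable whose only neighbour is a latent parent. The pure children of a latent variable form its *pure cluster*, and the family of these clusters is the *pure measurement model*. Following [6], an edge $x\to y$ between measured variables is a *pseudo-pure pair* if $x$ and $y$ share one latent parent and have no further neighbours.

**Assumption 1 [Measurement model].** No measured variable is a parent of a latent variable, and every latent variable has at least two pure children.

**Definition 1 (Candidate).** A *candidate* is a linear model on a DAG that satisfies Assumption 1 and gives $\mathbf X$ the same law as the true model. It may have any number of latent variables, including none.

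The next two assumptions concern **only the true model**.

**Assumption 2 [Regularity].**

- (a) Every measured variable has a latent parent.
- (b) Every latent variable has at least three neighbours.
- (c) If $x\to y$ is a pseudo-pure pair, then $x\in\mathbf N$.

Part (c) excludes the known possibility of mistaking a pseudo-pure pair for a pure one [5], [6]. It is vacuous when there are no edges between measured variables.

**Assumption 3 [Genericity].** Every minor of the covariance matrix of $(\mathbf V,\varepsilon)$ is nonzero, unless it vanishes for all coefficients and variances on $G$.

Assumption 3 fails only on a null set of coefficients and variances. It does not restrict the shapes of the noise laws.

We use two classical results.

**Fact 1** ([13, Theorem 10.3.1], after merging proportional columns by Cramér's theorem). Suppose $A\varepsilon$ and $A'\varepsilon'$ have the same law, and each of $\varepsilon,\varepsilon'$ has independent components. Then every nonzero column of $A$ that belongs to a non-Gaussian component is proportional to a column of $A'$.

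**Fact 2** ([14], [15]). In a linear model, the partial covariance of $u$ and $v$ given $S$ vanishes for all parameter values if and only if $S$ d-separates $u$ and $v$. If every vertex has a descendant in $\{u,v\}\cup S$, this is equivalent to separation in the moral graph.

## 3. Eliminating Hidden Variables with Arbitrary Noise Distributions

This section does not use Assumptions 1 and 2. Fix $O\subseteq\mathbf V$. Call a linear order $\prec$ of $O$ *admissible* if the law of $O$ is generated by a linear model on $O$ alone, with causal order $\prec$. There are two questions.

- **P1.** Which orders are admissible?
- **P2.** How can this be read from $G$?

Propositions 1 and 2 answer them in turn. Factor $\Sigma_O=T\Omega T^\top$, with $\Omega$ diagonal and $T$ unit lower triangular for $\prec$. Put $w_s=\Sigma_O^{-1}a_s^O$.

**Proposition 1.** For all parameter values, the following are equivalent.

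- (a) The order $\prec$ is admissible.
- (b) Every nonzero $a_s^O$ with $s\in\mathbf N$ is proportional to a column of $T$.
- (c) For every $s\in\mathbf N$, $u\in\operatorname{supp}w_s$ and $d\in\operatorname{supp}a_s^O$, we have $u\preceq d$.

Add to $G$ a new root $s^*$ whose only child is $s$, and define

$$D_s=O\cap\mathrm{De}(s),\qquad U_s=\{v\in O: v\text{ is d-connected to }s^*\text{ given }O\setminus\{v\}\}.$$

Auxiliary parents, and the joint use of covariances and non-Gaussian columns, appear in the fully observed analysis of [9].

**Proposition 2.** We have $\operatorname{supp}a_s^O\subseteq D_s$ and $\operatorname{supp}w_s\subseteq U_s$. Both are equalities under Assumption 3.

**Theorem 1.** Form the digraph on $O$ with an arc $u\to d$ whenever $u\ne d$ and $(u,d)\in U_s\times D_s$ for some $s\in\mathbf N$. Every order that extends this digraph is admissible. Under Assumption 3 no other order is, so the law of $O$ has a linear acyclic model without hidden variables if and only if the digraph is acyclic.

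Taking $O=\mathbf X$ shows exactly when a generic distribution refutes causal sufficiency among linear acyclic models.

## 4. Identifiability against Unfaithful Candidates

We return to measurement models.

- **P3.** Can a candidate contain a latent variable that the true model lacks?
- **P4.** Which true latent variables can it omit?

**Proposition 3.** Under Assumptions 1–3, distinct measured variables $x,y$ are pure children of one latent variable if and only if there is $c\neq0$ such that:

- (i) $y-cx$ is uncorrelated with every other measured variable;
- (ii) every $a_s^{\{x,y\}}$ with $s\in\mathbf N$ is a multiple of $(1,0)$, $(0,1)$ or $(1,c)$.

**Proposition 4.** Under Assumptions 1–3, the latent variables of any candidate can be renamed and rescaled to form a subset $R\subseteq\mathbf L$ with the following properties, where $O=R\cup\mathbf X$.

- (a) The candidate has covariance matrix $\Sigma_O$.
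- (b) Every $a_s^O$ with $s\in\mathbf N$ is proportional to a column of its mixing matrix.
- (c) Its pure clusters are exactly the true pure clusters of $R$.

Thus the answer to P3 is no. We say that the candidate *retains* $R$.

To answer P4, let $H=\mathbf L\setminus R$. Every vertex has a descendant in $O$, and the moral neighbours of $s^*$ are $\mathrm{Fa}(s)$. Fact 2 therefore gives

$$U_s=\{v\in O:\text{some moral path from }\mathrm{Fa}(s)\text{ to }v\text{ lies in }H\text{ apart from }v\}, \tag{2}$$

where paths of length zero are allowed.

**Definition 2 (Removable set).** The *conflict digraph* of $H$ has vertex set $\mathbf N\cap\mathbf X$. It has an arc $s\to t$, possibly a loop, when $\mathrm{De}(s)$ meets $U_t\setminus\{t\}$. The set $H$ is *removable* if:

- **(R1)** no latent variable in $\mathbf N$ belongs to $H$ or has a parent in $H$;
- **(R2)** the conflict digraph has no directed cycle or loop.

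**Theorem 2 (All candidates).** Suppose Assumption 1 holds.

- (a) If $H$ is removable, then for all parameter values there is a candidate with latent set $\mathbf L\setminus H$. Every subset of $H$ is also removable.
- (b) Under Assumptions 2 and 3, some candidate retains $R$ if and only if $\mathbf L\setminus R$ is removable.

Under these assumptions, the true pure measurement model is therefore the unique *largest* one among the candidates. Call a latent variable *forced* if every candidate retains it.

**Corollary 1 (Exact identifiability).** Under Assumptions 1–3, a latent variable $\ell$ is forced if and only if at least one of the following holds:

1. $\ell\in\mathbf N$;
2. a latent child of $\ell$ is in $\mathbf N$;
3. two measured children of $\ell$ are in $\mathbf N$;
4. a measured child of $\ell$ is in $\mathbf N$ and is an ancestor of another child of $\ell$.

All candidates have the same pure measurement model if and only if every latent variable is forced. Moreover, a latent variable in $\mathbf N$ has its true parents in every candidate.

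One non-Gaussian noise term can thus suffice, if it belongs to a latent variable that is a child of all the others. In contrast, one non-Gaussian error in every cluster may force nothing, as we show next.

## 5. The Number of Latent Variables with Mixed Noise

**Definition 3 ($k$-mixed model).** A model is *$k$-mixed* if its latent noise terms are Gaussian and its measured variables are exactly two pure children per latent variable, of which exactly $k$ are in $\mathbf N$. The DAG on the latent variables is arbitrary.

**Corollary 2.** Suppose Assumption 3 holds.

- (a) In a 1-mixed model whose latent DAG has no isolated vertex, the retained sets are exactly the vertex covers of the moral graph of that DAG.
- (b) For every loopless digraph $Q$, there is a model satisfying Assumptions 1 and 2 whose retained sets are exactly the vertex sets that meet all directed cycles of $Q$.

**Example 1.** Take the chain $L_1\to L_2\to L_3$ with Gaussian noise terms $\varepsilon_i$. Give $L_i$ a child $X_i$ with non-Gaussian error $e_i$, and a child $Y_i$ with Gaussian error $\eta_i$.

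For generic parameters, the minimal retained sets are $\{L_2\}$ and $\{L_1,L_3\}$. The distribution requires a latent variable, yet it forces none of the three.

With unit coefficients and variances, put $\delta=(\varepsilon_2-\varepsilon_3)/2$. The candidate without $L_2$ has the new equations

$$
\begin{aligned}
L_3&=L_1+[\varepsilon_2+\varepsilon_3],\\
Y_2&=\tfrac12(L_1+L_3)+[\delta+\eta_2],\\
X_2&=\tfrac13(L_1+L_3+Y_2)+[e_2+\tfrac13(2\delta-\eta_2)].
\end{aligned}
$$

The bracketed terms are independent, because their Gaussian parts are uncorrelated and $e_2$ occurs only once.

We now remove all structural restrictions on the rivals. Let $h$ be the least number of hidden variables in a system (1) that generates the law of $\mathbf X$. The system may have cycles, provided $I-B$ is invertible, and it need not satisfy Assumption 1. Write $\tau(\cdot)$ for the vertex cover number.

**Theorem 3.** Consider a $k$-mixed model with $m$ latent variables, any nonzero coefficients and any positive variances. Let $\Gamma$ be the moral graph of its latent DAG.

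- (a) If $k=0$, then $h=0$. If $k=2$, then $h=m$.
- (b) If $k=1$, then $h\le\tau(\Gamma)$. Equality holds when every latent variable has at most one parent.
- (c) From any graph $F_0$ one can construct, in polynomial time, a latent DAG of in-degree at most two on which every 1-mixed model has
$$h=\tau(\Gamma)=\tau(F_0)+7|E(F_0)|.$$

Consequently, for 1-mixed models it is NP-hard to compute $h$, or the fewest latent variables in a candidate, even when the true model is given.

The cases $k=0,1,2$ can share the same graph and covariance matrix. Part (a) is essentially classical and is included for comparison.

## 6. An Algorithm for Listing Candidate Pure Measurement Models

The following procedure does not need $G$. It takes exact population inputs, as in analyses based on overcomplete independent component analysis [7], [8].

**Algorithm 1.**

*Input:* $\Sigma_{\mathbf X}$ and the unlabelled directions of the columns $a_s^{\mathbf X}$, $s\in\mathbf N$.

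1. Find the pure clusters by testing every pair with Proposition 3.
2. Extend the covariance matrix and the columns to the latent variables, using (3) and (4) in the Appendix.
3. Starting from $H=\emptyset$, search depth first, adding latent variables in increasing index order. For each $H$, form the arcs from $R$ to $\mathbf X$ and the non-loop arcs from $\operatorname{supp}w_s$ to $\operatorname{supp}a_s^O$. If this digraph is acyclic, output the clusters of $R$ and continue. Otherwise backtrack.

**Proposition 5.** Under Assumptions 1–3, Algorithm 1 lists each candidate pure measurement model exactly once, with polynomially many arithmetic operations between outputs.

## 7. Conclusion and Further Research

Under Assumptions 1–3, whether a latent variable is forced has a local graphical answer. Finding the most latent variables that can be omitted together is NP-hard. A preference for fewer latent variables selects a wrong pure measurement model whenever some latent variable is not forced.

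The smaller candidates may be unfaithful and may have more edges, so there can be other reasons to reject them. No goodness-of-fit test can do so, since they give the same distribution.

Our results concern population distributions. Finite-sample procedures, and the value of $h$ for general latent graphs, remain open.

## Appendix: Proofs

### A.1 Proposition 1

*(a)⇒(b).* A linear model with order $\prec$ has a unit lower triangular mixing matrix. This matrix equals $T$, by uniqueness of the factorization. Apply Fact 1.

*(b)⇒(a).* Regard $O$ as a random vector and put $r=T^{-1}O$, which has covariance $\Omega$. Write $r=r'+r''$, where $r'$ collects the noise terms indexed by $\mathbf N$ and $r''$ collects the Gaussian ones.

By (b), each non-Gaussian term enters at most one coordinate. So $r'$ has independent coordinates. The Gaussian vector $r''$ has the diagonal covariance $\Omega-\operatorname{Cov}(r')$ and is independent of $r'$. Hence $r$ has independent coordinates, and $O=(I-T^{-1})O+r$ is the required model.

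*(b)⇔(c).* Both conditions are vacuous for $s$ when $a_s^O=0$. Otherwise let $z=T^{-1}a_s^O$, so that

$$a_s^O=Tz,\qquad w_s=T^{-\top}\Omega^{-1}z.$$

By triangularity, $\min\operatorname{supp}a_s^O=\min\operatorname{supp}z$ and $\max\operatorname{supp}w_s=\max\operatorname{supp}z$. Thus (c) holds for $s$ exactly when $z$ has one nonzero entry, which is (b). ∎

### A.2 Proposition 2 and Theorem 1

The entry of $a_s$ at $v$ is a sum of distinct monomials, one for each directed path from $s$ to $v$. It vanishes identically exactly when $v\notin\mathrm{De}(s)$. It equals $\operatorname{Cov}(v,\varepsilon_s)/\sigma_s^2$, so Assumption 3 applies to it.

Now put a linear model on the augmented graph. Give $s^*\to s$ the coefficient $\beta\ne0$, and give $s^*$ and $s$ the noise variances $\rho$ and $\rho'$. The covariance matrix of $\mathbf V$ is that of the model on $G$ with $\sigma_s^2=\rho'+\beta^2\rho$. Every parameter value on $G$ arises in this way.

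The regression vector of $s^*$ on $O$ is $\beta\rho\,w_s$. Its entry at $v$ vanishes exactly when the partial covariance of $s^*$ and $v$ given $O\setminus\{v\}$ does. By Fact 2, the entry of $w_s$ at $v$ vanishes identically exactly when $v\notin U_s$. By Cramer's rule, this entry is, up to sign, a minor of $\operatorname{Cov}(\mathbf V,\varepsilon)$ divided by $\sigma_s^2\det\Sigma_O$. So Assumption 3 applies again.

This proves Proposition 2. Theorem 1 follows from Proposition 1(c). ∎

### A.3 Proposition 3

If $x,y$ are pure children of one latent variable, with loadings $\lambda_x,\lambda_y$, take $c=\lambda_y/\lambda_x$.

Conversely, assume (i) and (ii), and suppose $x,y$ are not such a pair. Then every latent variable $\ell$ has a pure child $z\notin\{x,y\}$, and

$$0=\operatorname{Cov}(y-cx,z)=\lambda_z\operatorname{Cov}(y-cx,\ell).$$

So $y-cx$ is uncorrelated with all of $\mathbf V\setminus\{x,y\}$. Hence $\det\Sigma_{\{u,v\},\{x,y\}}=0$ for all distinct $u,v\notin\{x,y\}$.

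Suppose such $u,v$ can be chosen with $u$ adjacent to $x$ and $v$ adjacent to $y$. Setting all other coefficients to zero shows that the determinant is a nonzero polynomial. This contradicts Assumption 3.

By Assumption 2(a), both $x$ and $y$ have a latent parent. So they have the same latent parent $\ell$ and no other neighbour outside the pair. They are not both pure, and therefore form a pseudo-pure pair. Exchanging $x,y$ and inverting $c$ if necessary, we have

$$x=\lambda\ell+\varepsilon_x,\qquad y=\mu\ell+bx+\varepsilon_y.$$

Now $\operatorname{Cov}(y-cx,\ell)=0$ gives $c=b+\mu/\lambda\ne b$. By Assumption 2(c), $x\in\mathbf N$. Its column restricts to $(1,b)$ with $b\ne0$, contradicting (ii). ∎

### A.4 Proposition 4

**Lemma 1.** Order $O=R\cup\mathbf X$ with $R$ first, and regress each variable on its predecessors. A true pure child $x$ of $\ell\in R$ is a pure child of $\ell$ in the resulting graph.

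*Proof.* The variable $\varepsilon_x=x-\lambda_x\ell$ is uncorrelated with $O\setminus\{x\}$, and $\ell$ precedes $x$. So the regression of $x$ is $\lambda_x\ell$. In any later regression, we may replace the predictor $x$ by $\varepsilon_x$. This is orthogonal to the response and to the other predictors, so its coefficient is zero. ∎

For each latent variable $\ell'$ of the candidate, fix two of its pure children $x,y$. They satisfy (i), with $c$ equal to the ratio of their loadings in the candidate. They satisfy (ii) by Fact 1. By Proposition 3, they are pure children of a true latent variable $\ell$, with loadings $\lambda_x,\lambda_y$.

By Assumption 2(b), $\ell$ has a third neighbour, which is correlated with $\ell$ by Assumption 3. That neighbour, or one of its pure children, is a third measured variable correlated with $x$. Thus (i) determines $c$. After rescaling $\ell'$, the candidate also has loadings $\lambda_x,\lambda_y$.

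*(a)* The following formulas hold in both models:

$$
\begin{gathered}
\operatorname{Var}\ell=\frac{\Sigma_{xy}}{\lambda_x\lambda_y},\qquad
\operatorname{Cov}(\ell,x)=\frac{\Sigma_{xy}}{\lambda_y},\\
\operatorname{Cov}(\ell,z)=\frac{\Sigma_{xz}}{\lambda_x}\quad(z\in\mathbf X\setminus\{x\}),\qquad
\operatorname{Cov}(\ell,\tilde\ell)=\frac{\Sigma_{x\tilde x}}{\lambda_x\lambda_{\tilde x}}.
\end{gathered}\tag{3}
$$

Here $\tilde x\ne x$ is the first chosen child of another candidate latent variable, and $\tilde\ell$ is its parent.

The candidate's covariance matrix is nonsingular. So the map $\ell'\mapsto\ell$ is injective, and (a) holds with $R$ its image.

*(b)* In either model, every column $a$ of the mixing matrix satisfies

$$a(\ell)=\begin{cases}a(x)/\lambda_x&\text{if }a(x)/\lambda_x=a(y)/\lambda_y,\\0&\text{otherwise.}\end{cases}\tag{4}$$

Indeed, the second case occurs only for the columns of $\varepsilon_x$ and $\varepsilon_y$. Every $a_s^{\mathbf X}$ is nonzero, so Fact 1 gives proportionality on $\mathbf X$. Formula (4) extends it to $O$.

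*(c)* The candidate has a causal order with $R$ first, and its coefficients are the regression coefficients for $\Sigma_O$. By Lemma 1, every true pure child of $\ell$ is a pure child in the candidate. For the converse, apply Proposition 3 as above to $x$ and any other pure child of $\ell'$. ∎

### A.5 Theorem 2

If some admissible order of $O$ puts $R$ first, Lemma 1 shows that the corresponding model is a candidate. Conversely, under Assumptions 1–3, a candidate that retains $R$ yields such an order, by Propositions 4 and 1.

By Theorem 1, it remains to show that $H$ is removable if and only if some order with $R$ first satisfies

$$u\preceq d\quad\text{for all }s\in\mathbf N,\ u\in U_s,\ d\in D_s.\tag{5}$$

*Suppose such an order exists.* If $s\in\mathbf N\cap H$, then two pure children of $s$ lie in $U_s\cap D_s$, contradicting (5). If $s\in\mathbf N\cap R$ has a parent in $H$, a pure child of that parent lies in $U_s$. It must then precede $s$, although $R$ comes first. This proves (R1).

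Every $s\in\mathbf N\cap\mathbf X$ lies in $U_s\cap D_s$. A conflict arc $s\to t$, witnessed by $v\in\mathrm{De}(s)\cap(U_t\setminus\{t\})$, therefore gives $s\preceq v\prec t$. This proves (R2).

*Suppose $H$ is removable.* For each $t\in\mathbf N\cap\mathbf X$, draw arcs from $(U_t\cap\mathbf X)\setminus\{t\}$ to $t$, and from $t$ to $D_t\setminus\{t\}$. Every arc has an end in $\mathbf N$. On a directed cycle, consecutive members $s,t$ of $\mathbf N$, possibly equal, are therefore related in one of three ways:

- there is an intermediate vertex in $D_s\cap(U_t\setminus\{t\})$;
- $s\in U_t\setminus\{t\}$;
- $t\in D_s\setminus\{s\}$, in which case a measured parent of $t$ lies in $D_s\cap(U_t\setminus\{t\})$.

Each case gives a conflict arc $s\to t$. By (R2), there is no such cycle.

Order $\mathbf X$ consistently with the arcs, and put $R$ before it in a causal order of $G$. Then (5) holds for measured $s$. For latent $s\in\mathbf N$, condition (R1) gives $U_s=\mathrm{Fa}(s)\subseteq R$, so (5) holds as well.

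Finally, shrinking $H$ preserves (R1). By (2), it can only shrink the sets $U_t\cap\mathbf X$, and hence the conflict digraph. So subsets of removable sets are removable. ∎

### A.6 Corollaries 1 and 2

*Corollary 1.* By Theorem 2, $\ell$ is forced exactly when $\{\ell\}$ is not removable. Condition (R1) fails exactly in cases 1 and 2.

Let $t\in\mathbf N\cap\mathbf X$. If $t$ is not a child of $\ell$, then $U_t=\mathrm{Fa}(t)$, so conflict arcs into $t$ come from proper ancestors of $t$. If $t$ is a child of $\ell$, then $U_t$ is the set of moral neighbours of $\ell$. Case 3 thus gives a 2-cycle, and case 4 gives a loop.

Conversely, suppose there is a cycle and case 3 fails. The cycle must pass through the unique measured child $t$ of $\ell$ in $\mathbf N$, and all its other vertices are descendants of $t$. The arc into $t$ then supplies a proper descendant $v$ of $t$ that is a moral neighbour of $\ell$. Being measured, $v$ is a child of $\ell$ or a parent of one. Either way, case 4 holds.

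For the last assertion, let $s\in\mathbf N\cap\mathbf L$. By (R1), $\mathrm{Fa}(s)\subseteq R$. So $\varepsilon_s$ is a linear function of $O$, and $\operatorname{supp}w_s=\mathrm{Fa}(s)$.

Take $T$ to be the candidate's mixing matrix. The vector $z$ of A.1 has a single nonzero entry. This entry is at $s$, because $s$ lies in the supports of both $w_s$ and $a_s^O$. Hence $w_s$ is proportional to row $s$ of $T^{-1}$, whose support consists of $s$ and its parents in the candidate. ∎

*Corollary 2(a).* Condition (R1) is vacuous. By (2), there is a conflict arc between two non-Gaussian children exactly when their parents are distinct members of one component of the moral graph induced on $H$. Such arcs go both ways. So $H$ is removable exactly when it is an independent set.

*Corollary 2(b).* Take independent latent variables $\ell_v$, one for each vertex of $Q$. Give each two pure children and a further measured child $t_v$. For each arc $u\to v$, add a measured variable with parents $t_u$ and $\ell_v$. Let $\mathbf N$ consist of the variables $t_v$.

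Assumptions 1 and 2 hold, and no two latent variables are morally adjacent. The conflict arc $t_u\to t_v$ is present exactly when $u\to v$ in $Q$ and $\ell_v\in H$. So $H$ is removable exactly when it contains no directed cycle of $Q$. ∎

### A.7 Theorem 3

*Upper bounds.* For $k=0$, sequential Gaussian regression gives $h=0$. For $k=2$, the true model gives $h\le m$. For $k=1$, independent sets of $\Gamma$ are removable, as in the proof of Corollary 2(a). Theorem 2(a) then gives a candidate with $\tau(\Gamma)$ latent variables.

*Reduction to nullity.* Rescale the measured variables so that all loadings are one. Let $\Phi$ be the latent covariance matrix.

A rival with $h$ hidden variables represents $\mathbf X$ by $2m+h$ independent noise terms. By Fact 1, its columns include multiples of the $km$ unit vectors indexed by $\mathbf N$. Subtracting their contributions from the covariance matrix gives a diagonal matrix $D$, supported on $\mathbf N$, such that

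$$\operatorname{rank}(\Sigma_{\mathbf X}-D)\le 2m+h-km.\tag{6}$$

For $k=2$, this matrix has $\Phi$ as an off-diagonal block. So $h\ge m$, which proves (a).

For $k=1$, list the non-Gaussian children first. Then

$$\Sigma_{\mathbf X}-D=\begin{pmatrix}\Phi+\Delta&\Phi\\ \Phi&\Phi+S\end{pmatrix},$$

where $\Delta$ is diagonal and $S$ is diagonal with positive entries. For a kernel vector $(f,g)$, put $y=\Phi(f+g)$. Then

$$g=-S^{-1}y,\qquad f=(\Phi^{-1}+S^{-1})y,\qquad y+\Delta f=0.$$

Let $J=\{i:\Delta_{ii}\ne0\}$. The vector $y$ determines $(f,g)$ and vanishes outside $J$. Its restriction to $J$ lies in the kernel of

$$M=(\Phi^{-1}+S^{-1})_{JJ}+\Delta_{JJ}^{-1}.$$

Writing $\nu$ for nullity, (6) gives $h\ge m-\nu(M)$. It therefore suffices to prove

$$\nu(M)\le\alpha(\Gamma)\tag{7}$$

for the graphs in (b) and (c), where $\alpha$ is the independence number.

In both families, any two latent variables lie in at most one common set $\mathrm{Fa}(s)$. Each off-diagonal entry of $\Phi^{-1}$ thus has at most one term, and no cancellation occurs. The off-diagonal support of $M$ is exactly the induced graph $\Gamma[J]$.

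*Two deletion rules.* The following arguments are standard in the minimum-rank theory of graphs [16].

1. Deleting one vertex lowers the nullity by at most one. Indeed, the kernel vectors that vanish there restrict injectively to kernel vectors of the submatrix.
2. Deleting a leaf $v$ together with its neighbour $u$ also lowers the nullity by at most one. The kernel vectors with $y_u=0$ restrict to kernel vectors of the submatrix. The equation in row $u$ recovers $y_v$, so this restriction is injective.

Deleting an isolated vertex, or a leaf with its neighbour, lowers $\alpha$ by exactly one. Induction gives (7) for forests, which proves (b).

*The construction for (c).* Obtain $F$ from $F_0$ by replacing each edge with a path that has four interior vertices. Subdividing an edge twice raises $\alpha$ by exactly one [17], so

$$\alpha(F)=\alpha(F_0)+2|E(F_0)|.$$

Make the vertices of $F$ the roots of the latent DAG. For each edge $e=uv$ of $F$, add latent variables $c_e,d_e$ with edges $u\to c_e\leftarrow v$ and $c_e\to d_e$.

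The moral graph $\Gamma$ induces $F$ on the roots. An independent set contains at most one of $c_e,d_e$, and choosing $d_e$ excludes no root. Hence $\alpha(\Gamma)=|E(F)|+\alpha(F)$. Since $|E(F)|=5|E(F_0)|$ and $m=|V(F_0)|+14|E(F_0)|$, we get

$$\tau(\Gamma)=\tau(F_0)+7|E(F_0)|.$$

*Proof of (7) for this graph.* For each $e$, delete whichever of $c_e,d_e$ belong to $J$. By rule 1 or rule 2, this lowers the nullity by at most one per edge. What remains is an induced subgraph $F'$ of $F$. It suffices to show that a symmetric matrix with graph $F'$ has nullity at most $\alpha(F')$.

By the two rules and induction, we may assume that $F'$ has minimum degree at least two. It then consists of $p$ original vertices and $q$ complete subdividing paths, each with both ends present.

Suppose a kernel vector vanishes on the original vertices and on the first interior vertex of each path. The equations at successive interior vertices force it to vanish everywhere. So the nullity is at most $p+q$.

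The original vertices, together with the second interior vertex of each path, form an independent set of size $p+q$. This proves (7), and hence (c).

On these instances, a candidate attains $h$. Both hardness claims now follow from the NP-hardness of vertex cover [18]. ∎

### A.8 Proposition 5

Step 1 is correct by Proposition 3. It also gives the loading ratios, so Step 2 is correct once one loading per cluster is set to one.

By Proposition 1 and the first paragraph of A.5, Step 3 accepts exactly the removable sets. These are closed under taking subsets, so the search reaches each of them once. Between outputs it performs $O(|\mathbf L|^2)$ tests, each consisting of a matrix inversion, matrix–vector products and an acyclicity check. ∎
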